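# On the Regularization Path of Tabular Meta Reinforcement Learning with Personalized Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized meta reinforcement learning (pMeta-RL) ties one Q-table per task to a shared meta Q-table through a weight $\lambda$. Its convergence theory takes $\lambda$ as given. This paper determines how strongly the limit can depend on $\lambda$, for tabular tasks on a common state-action space with values normalized to $[0,1]$. Let $H$ be the effective horizon, and let the transition laws differ by at most $\sigma$ in total variation. Once $\sigma H$ exceeds an absolute constant, the worst-case length of the path of limiting tables is $\Theta(\Gamma)$, where $\Gamma=\sigma^{1/4}H^{1/2}$ for $\sigma\ge H^{-2/3}$ and $\Gamma=\sigma H(1+\ln\frac{1}{\sigma^3H^2})$ otherwise. The upper bound holds for any number of tasks, states and actions. The lower bound uses two tasks with the same rewards. For small $\varepsilon$ with $\sigma H\gtrsim\ln(1/\varepsilon)$, a tuner that observes returns needs $\Theta(\Gamma/\varepsilon)$ training runs in the worst case to match the best meta-policy return that survives table errors of size $\varepsilon$. A fixed grid attains this rate. When transitions may differ arbitrarily, the return can alternate exponentially often between $0$ and at least $4/5$, and tuning is NP-hard even with known models.

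## I. Introduction

Reinforcement learning (RL) usually needs much experience for each new task, and meta-RL tries to reduce this cost by sharing what is learned across tasks. Sharing can be harmful when tasks call for different behavior. The pMeta-RL algorithm of Wang et al. [1] therefore keeps a personalized Q-table for each task and pulls it toward a meta Q-table with weight $\lambda$.

The analysis in [1] fixes $\lambda$, and its constants require $\lambda^2>8$. It bounds a stationarity measure and the distance between the personalized and meta tables. The experiments show that the return depends on $\lambda$, and they select a value by trying a few candidates.

It is natural to ask whether the theory can be strengthened to guide this choice. In supervised personalized learning, the training loss is monotone in the regularization weight [2]. The tables of pMeta-RL, however, solve coupled Bellman equations, to which that argument does not apply. In this paper we determine how far these tables can move as $\lambda$ varies, and how many values of $\lambda$ must be tried.

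### A. Main Contributions

First, we bound the speed of the limiting tables in $\ln\lambda$, in terms of the horizon $H$ and the task diversity $\sigma\ge1/H$. The resulting path length is $O(\Gamma)$, where

$$
\Gamma=\min\{\sigma^{1/4}H^{1/2},\ \sigma H\}\Big(1+\ln_+\frac1{\sigma^3H^2}\Big) \tag{1}
$$

and $\ln_+u=\max\{\ln u,0\}$. This gives a grid of $O(\Gamma/\varepsilon)$ values that approximates the whole path to accuracy $\varepsilon$. The grid depends only on $\sigma$, $H$ and $\varepsilon$.

Second, we construct two tasks whose path has length $\Omega(\Gamma)$ whenever $\sigma H$ exceeds an absolute constant. The construction makes the personalized policy report its task and checks the reports by random audits. For small $\varepsilon$ with $\sigma H\gtrsim\ln(1/\varepsilon)$, it also shows that no adaptive or randomized search over meta-policy returns improves on our grid by more than a constant factor in the worst case.

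Finally, for $\sigma=1$, we give tasks with $O(n)$ states whose returns alternate $2^n$ times between $0$ and at least $4/5$ within $3\le\lambda\le7$. We also prove that deciding whether a good $\lambda$ exists is NP-hard.

## II. Related Works

### A. Personalized Federated Learning

Quadratic coupling of local and shared models is studied in [2], [3]. Hanzely et al. [4] prove communication lower bounds for a given $\lambda$, and Yu et al. [5] describe how $\lambda$ trades statistical accuracy against communication. These works concern minimizers of penalized losses.

### B. Meta and Federated Reinforcement Learning

Later work analyzes personalization through Moreau envelopes of policy objectives [6], meta-policy gradients [7], and linear stochastic approximation [8]. The two ends of our path are known objects. As $\lambda\to0$, the meta-policy follows the QMDP rule with a uniform belief [9]. One of our gadgets uses the known tendency of that rule to postpone decisions. As $\lambda\to\infty$, the tables solve the averaged environment of Jin et al. [10]. We know of no earlier bound on the complexity of the path between these ends.

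### C. Regularization Paths and Sensitivity

Exact paths can have exponentially many pieces for the Lasso [11] and for support vector machines [12], while convex duality gives small approximate paths and safe grids [11], [13]. We ask the corresponding questions for Bellman equations.

Our upper bound starts from three standard tools: differentiation of a Markov chain [14], the simulation argument [15], and the total variance bound [16]. These give the term $B$ in Theorem 1. The improvement through the term $A$, and the matching examples, are new to our knowledge. Theorem 4 borrows iterated tent maps [17] and the representation of ReLU networks as differences of convex functions [18].

## III. Problem Formulation

### A. Preliminaries

There are $N$ tasks with common finite spaces $\mathcal S,\mathcal A$, initial state $s_0$ and discount $\gamma\in(0,1)$. Task $i$ has rewards $R_i(x)\in[0,1]$ and transitions $P_i(\cdot\mid x)$, where $x=(s,a)$. Put $H=1/(1-\gamma)$. All values and returns are multiplied by $1-\gamma$, so they lie in $[0,1]$. Norms are maximum norms, and $c,C,C_0$ denote positive absolute constants.

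### B. The Limit of pMeta-RL

Throughout, $p=\lambda/(1+\lambda)\in(0,1)$ and $V_i(s)=\max_aQ_i(s,a)$. We study the solution of

$$
U_i=(1-\gamma)R_i+\gamma P_iV_i,\qquad Q_i=(1-p)U_i+pQ,\qquad Q=\frac1N\sum_iQ_i. \tag{2}
$$

For a given meta table $Q$, the first two equations define $Q_i=\mathcal F_i(Q)$. This is the fixed point of the personalized backup in the appendix of [1]. The map $\mathcal F_i$ has Lipschitz constant at most $p/(1-\gamma(1-p))<1$.

With exact personalized updates and one auxiliary step per round, pMeta-RL performs

$$
Q\leftarrow Q+\beta\eta\lambda\Big(\frac1N\sum_i\mathcal F_i(Q)-Q\Big),
$$

where $\beta,\eta$ are its step parameters. For $0<\beta\eta\lambda\le1$ this is a contraction, so it converges to the unique solution of (2). That solution is also the only zero of the gradient expression used in [1].

Averaging the second equation of (2) gives $Q=\frac1N\sum_iU_i$. Hence $(Q_i)_i$ is the optimal Q-function of the following *switching MDP*. The agent knows its state and the last task $i$, and chooses an action. With probability $p$ the task is then redrawn uniformly, and otherwise it stays $i$. The resulting task governs the reward and the transition. We use this MDP only to analyze the tables. Returns are always measured in the original, fixed tasks.

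### C. Towards Choosing the Regularization Weight

**Definition 1 (Regularization Path).** The path is the map $\lambda\mapsto(Q_1,\dots,Q_N)$ defined by (2) on $(0,\infty)$. Its length is its total variation in the maximum norm.

Let $J^{\rm MP}(\lambda)$ be the return of the greedy policy of $Q$, averaged over the tasks. Let $J^{\rm PP}(\lambda)$ be the average return when task $i$ uses the greedy policy of $Q_i$. Ties are broken by a fixed rule.

**Definition 2 (Tuning).** For $J\in\{J^{\rm MP},J^{\rm PP}\}$, let $J_\varepsilon(\lambda)$ be the smallest return obtained when every table entry may be perturbed by at most $\varepsilon$ and ties are broken arbitrarily. A tuner is given $\sigma,H,\varepsilon$ and a range of weights. In one *run* it selects $\lambda$ in the range and observes $J(\lambda)$. It *succeeds* if its output $\hat\lambda$ lies in the range and satisfies $J(\hat\lambda)\ge J_\varepsilon(\lambda)$ for every $\lambda$ in the range.

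Thus a tuner competes only with performance that survives inexact training. For $J^{\rm PP}$, the limit $\lambda\to0$ simply solves each task separately, so we tune this return on the range $\lambda^2>8$ of [1].

## IV. Proposed Algorithm

### A. Grid Search along the Path

Define

$$
A=\sqrt{\sigma H/p},\qquad B=\min\big\{\sqrt{p(1-p)H},\ (1-p)\sigma H\big\},
$$

$$
\Phi(\lambda)=\int_0^{\lambda/(1+\lambda)}20A\ln\Big(1+\frac BA\Big)\frac{dp}{p(1-p)}.
$$

**Algorithm 1: Grid search for pMeta-RL**

1. Divide the image of the given range under $\Phi$ into the fewest equal intervals of length at most $\varepsilon$.
2. Make one run at the preimage of each midpoint.
3. Output the weight with the highest return.

### B. Theoretical Analysis

**Assumption 1.** For some $\sigma\in[1/H,1]$, the total variation distance between $P_i(\cdot\mid x)$ and $P_j(\cdot\mid x)$ is at most $\sigma$ for all $i,j,x$.

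The rewards may differ arbitrarily. The next two theorems are proved in Appendices C and D.

**Theorem 1.** Under Assumption 1, the path is continuous and piecewise smooth. For all but finitely many $\lambda$,

$$
\max_i\Big\|\lambda\frac{dQ_i}{d\lambda}\Big\|\le20A\ln\Big(1+\frac BA\Big).
$$

**Theorem 2.** Under Assumption 1, the following hold for $0<\varepsilon\le1$.

(a) The path has length at most $C\Gamma$.

(b) On $(0,\infty)$, Algorithm 1 succeeds for either return with at most $C\Gamma/\varepsilon$ runs.

(c) On $\lambda^2>8$, it succeeds for either return with at most $C\sqrt{\sigma H}\ln^2(e/\sigma)/\varepsilon$ runs.

*Remark 1.* For $p\le7/8$, the bound of Theorem 1 is, up to a logarithm,

$$
\Lambda(p)=\min\{\sqrt{pH},\ \sigma H,\ \sqrt{\sigma H/p}\}.
$$

The first and third terms meet at $p=\sqrt\sigma$, where both equal $\sigma^{1/4}H^{1/2}$. When $\sigma<H^{-2/3}$, the middle term cuts off this peak on $\sigma^2H\le p\le1/(\sigma H)$. The logarithm in (1) is the logarithmic width of that interval.

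## V. Lower Bound Results

### A. Environments Setting

All our examples have two tasks with the same rewards and three actions. Unspecified actions duplicate a specified one, and unspecified rewards are zero. The examples satisfy Assumption 1, and hence also Assumption 1 of [1] with $\sigma_{1,i}=0$ and $\sigma_{2,i}=\sigma$. With two tasks, the switching MDP changes task with probability $p/2$ per step.

**Audit game.** Fix $p_0\in(0,1)$ and a number $\Lambda$ with $100\le\Lambda\le\Lambda(p_0)$. With $\kappa=1/100$, define a fine, a wage and a fee by

$$
F=\frac{\kappa\Lambda}{\sigma H},\qquad b=\frac{\sigma F}2,\qquad f=\frac{1-p_0}{p_0}\,\sigma F.
$$

Then $F,b\le\kappa$ and $f\le\kappa/\Lambda$. Let $m$ be the smallest even integer that is at least $\sqrt H/\kappa$.

A state $(y,r)$ consists of a wealth $y\in\{0,1/m,\dots,1\}$ and a previous report $r\in\{1,2\}$. Its reward is $y$, and it is absorbing if $|y-1/2|>1/4$. Otherwise the action is a report $a\in\{1,2\}$, and under task $j$ the next state is $(y',a)$. Here $y'$ is the unbiased random rounding, to adjacent grid points, of

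$$
y+b-f\,\mathbf 1\{a\ne r\}-F\xi\,\mathbf 1\{a\ne j\},\qquad \xi\sim\mathrm{Bernoulli}(\sigma).
$$

The game starts at $z=(1/2,1)$. The tasks differ only when $\xi=1$, which we call an audit.

**Detector.** This component has two phases and starts in phase 1. In phase 1, a step governed by task 1 moves it to phase 2 with probability $\sigma$. In phase 2, a step governed by task 2 makes it *fire* with probability $\sigma$. It never fires in a fixed task.

**Trap.** Assume $\sigma H\ge8$. The states $g_1,g_2$ record the phase of a detector. The action *wait* earns $0$ and runs the detector, whose firing leads to an absorbing state of reward $1$. The action *guess $a$*, for $a\in\{1,2\}$, earns $1$ and stays in place, except that under the task different from $a$ it moves with probability $8/H$ to an absorbing state of reward $0$.

**Gate.** Given two tasks with marked states $z^+,z^-$, add a new initial state $s_0$. Action 1 leads to a corridor marked $+$, and the other actions lead to a corridor marked $-$. Each corridor ignores actions and runs a detector for at most $L=\lfloor H/10\rfloor$ steps. A firing leads to $z^+$ or $z^-$, respectively. If there is no firing, corridor $+$ ends in an absorbing state of reward $0.9$, and corridor $-$ ends at $g_1$. The gate adds $O(H)$ states and leaves the old values unchanged.

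### B. Optimality of the Grid

The following theorem is proved in Appendix E.

**Theorem 3.** Let $\sigma\le1$ and $\sigma H\ge C_0$. Consider pairs of tasks with the same rewards and three actions that satisfy Assumption 1.

(a) Some such pair has a path of length at least $c\Gamma$.

Suppose also that $0<\varepsilon\le10^{-5}$ and $\sigma H\ge C_0\ln(1/\varepsilon)$. Take any adaptive randomized tuner that succeeds with probability at least $1/2$ on every such pair with at most $CH$ states.

(b) For $J^{\rm MP}$ on $(0,\infty)$, it needs at least $c\Gamma/\varepsilon$ runs in the worst case.

(c) For either return on $\lambda^2>8$, it needs at least $c\sqrt{\sigma H}/\varepsilon$ runs in the worst case.

The instances in (b) and (c) have $\max_\lambda J_\varepsilon(\lambda)\ge4/5$, and these numbers of runs are needed even to find a positive return.

*Remark 2.* The intuition for the fourth root is as follows. The task changes about $pH$ times per horizon, so counting the changes resolves $p$ to relative accuracy $1/\sqrt{pH}$. The transitions alone cannot count them, because they depend on the task only during audits. The personalized policy knows the task, however, and the fines make it report each change and pay the fee. An honest report is sometimes fined too, since it precedes the redraw. This noise limits the accuracy to $\sqrt{p/(\sigma H)}$.

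### C. Effects of Regularization with Known Models

A tuner might hope to avoid the search by reading the models. The next theorem, proved in Appendix F, limits this approach.

**Theorem 4.** Consider two tasks with the same rewards and three actions, and let $\sigma=1$.

(a) For every $n\ge1$ there is an instance with $O(n)$ states and $H=O(n)$, together with weights $3\le\lambda_0<\dots<\lambda_{2^n}\le7$, such that both returns are $0$ at even indices and at least $4/5$ at odd indices.

(b) For rational input data and an integer $H$ given in unary, it is NP-hard to distinguish the following cases.

- Both returns are at least $4/5$ for some $\lambda\in[3,7]$.
- $J^{\rm MP}(\lambda)=0$ for all $\lambda>0$, and $J^{\rm PP}(\lambda)=0$ for all $\lambda\ge1$.

*Remark 3.* Suppose $w_\lambda$ maximizes $J(w)-\lambda\varphi(w)$ over a fixed set. Dividing the optimality inequalities at $\lambda<\lambda'$ by their weights and adding them gives $J(w_\lambda)\ge J(w_{\lambda'})$. Definition 1 of [1] has this form, with $J$ the average personalized return. By Theorem 4(a), the convergence result of [1] cannot be strengthened to say that the limiting greedy policies globally solve that problem. The same holds for any other penalty that does not depend on $\lambda$.

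## VI. Conclusions

For $\sigma H$ above an absolute constant, the worst-case path length of tabular pMeta-RL is $\Theta(\Gamma)$. In the accuracy range of Theorem 3, tuning the meta-policy from observed returns takes $\Theta(\Gamma/\varepsilon)$ runs. Similarity between tasks therefore helps slowly: above $\sigma=H^{-2/3}$, the cost falls only as $\sigma^{1/4}$.

These are worst-case statements about the exact limit, and we have not optimized the constants. On the range $\lambda^2>8$, a factor $\ln^2(e/\sigma)$ separates our bounds. Sampling error and function approximation are not covered.

## Appendix: Proof of Main Theorems

### A. Some Useful Results

Each deterministic stationary policy of the switching MDP has values that are rational in $p$, with no poles in $[0,1]$. There are finitely many such policies. Hence the path is continuous, and at all but finitely many $p$ one policy $(\pi_i)_i$ is optimal throughout a neighborhood. Fix such a $p$.

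Run this policy from any $(x_0,i_0)$. Step $t$ is governed by task $i_{t+1}$ and leads to $x_{t+1}=(s_{t+1},\pi_{i_{t+1}}(s_{t+1}))$. Let $\mathcal H_t$ be the history up to $(x_t,i_t)$. Let $\mathcal H_t^+$ also contain the redraw coin of step $t$ and $i_{t+1}$. For a process $X$, write

$$
\langle X\rangle=\mathbb E\sum_{t\ge0}\gamma^tX_t,\qquad\text{so that}\qquad \langle|X|\rangle\le\sqrt{H\langle X^2\rangle}.
$$

Define

$$
D_i=U_i-Q,\qquad \Delta_i^2=\frac1N\sum_j(U_i-U_j)^2,\qquad d_t=D_{i_t}(x_t),
$$

$$
W_t=Q_{i_t}(x_t),\qquad Y_t=(1-\gamma)R_{i_{t+1}}(x_t)+\gamma W_{t+1},\qquad v_t=\operatorname{Var}(Y_t\mid\mathcal H_t).
$$

**Proposition 1.** We have

$$
\frac{dQ_{i_0}(x_0)}{dp}=-\langle d\rangle,\qquad \langle v\rangle\le1,\qquad d_t^2\le\Delta_{i_t}(x_t)^2\le\frac{v_t}{p(1-p)}.
$$

*Proof.* Differentiate $Q_i=(1-p)U_i+\frac pN\sum_jU_j$ with the policy held fixed. This gives $\dot Q_{i_0}(x_0)=-d_0+\gamma\mathbb E\dot Q_{i_1}(x_1)$, and iteration proves the first claim.

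Next, $\mathbb E[Y_t\mid\mathcal H_t]=W_t$, and convexity gives $Y_t^2\le1-\gamma+\gamma W_{t+1}^2$. Thus $\mathbb Ev_t\le1-\gamma+\gamma\mathbb EW_{t+1}^2-\mathbb EW_t^2$. The discounted sum telescopes to at most $1$.

Finally, $v_t$ is at least the conditional variance of $\mathbb E[Y_t\mid\mathcal H_t^+]=U_{i_{t+1}}(x_t)$. Write that variance as half the mean squared difference of two independent copies. Keeping only the cases in which exactly one copy is redrawn gives $p(1-p)\Delta_{i_t}(x_t)^2$. Jensen's inequality gives $D_i^2\le\Delta_i^2$. ∎

### B. Some Important Lemmas

**Lemma 1.** Under Assumption 1, $|d_t|\le2\sigma/p$. Moreover, there is a nonnegative process $G$ with $\langle G\rangle\le4A$ such that

$$
D_{i_{t+1}}(x_t)\le G_t+\gamma(1-p)\,\mathbb E[d_{t+1}\mid\mathcal H_t^+].
$$

Let $E_{t,n}$ be the event that the latest redraw among steps $0,\dots,t$ occurs at step $t-n$. It is empty for $n>t$. Put

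$$
I_n=\sum_{t\ge0}\gamma^{t+1}\mathbb E[d_{t+1}\mathbf 1_{E_{t,n}}].
$$

**Lemma 2.** Under Assumption 1, $(1-p)|I_n|\le4A$ for every $n\ge0$.

**Lemma 3.** In the audit game, for $i=1,2$,

$$
V_i(z)\le\tfrac12+10^{-4}\ \text{ if }p\ge p_0,\qquad V_i(z)\ge\tfrac12+7\cdot10^{-4}\ \text{ if }p\le(1-1/\Lambda)p_0.
$$

**Lemma 4.** Let $0<\varepsilon\le1/10$ and $\sigma H\ge C_0\ln(1/\varepsilon)$. In the gate, put $\phi(p)=V_2(z^+)-V_2(z^-)$.

(i) If $\phi(p)\le0$, then $J^{\rm MP}(\lambda)=0$. If also $\lambda\ge1$, then $J^{\rm PP}(\lambda)=0$.

(ii) If $\phi(p)\ge3\varepsilon$ and $p\ge\sigma/4$, then $J_\varepsilon(\lambda)\ge4/5$ for both returns.

### C. Proof of Theorem 1

Since $\lambda\,dp/d\lambda=p(1-p)$, we must bound $\Theta_p:=p(1-p)|\langle d\rangle|$. Proposition 1 and Lemma 1 give

$$
\langle d^2\rangle\le\frac1{p(1-p)},\qquad |d_t|\le\frac{2\sigma}p. \tag{3}
$$

Therefore $\Theta_p\le2B$, which proves the theorem when $B\le A$.

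Suppose $B>A$. We split $\langle d\rangle$ into $\sum_nI_n$ and the contribution of the times $t$ that are preceded by no redraw. Since $|d_t|\le1$, the latter has absolute value at most $\sum_t(1-p)^t=1/p$.

For an integer $K$, the event $\bigcup_{n\ge K}E_{t,n}$ has probability at most $e^{-pK}$. By (3) and Cauchy–Schwarz,

$$
p(1-p)\Big|\sum_{n\ge K}I_n\Big|\le2Be^{-pK/2}.
$$

Applying Lemma 2 to the first $K$ terms, we obtain

$$
\Theta_p\le1+4pKA+2Be^{-pK/2}.
$$

Take $K=\lceil(2/p)\ln(B/A)\rceil$. Since $A\ge1$,

$$
\Theta_p\le7A+8A\ln(B/A)\le20A\ln(1+B/A).\qquad∎
$$

### D. Proof of Theorem 2

By Theorem 1, the length of the path between $\lambda$ and $\lambda'$ is at most $|\Phi(\lambda)-\Phi(\lambda')|$. The same bound holds for the meta table, which is an average. Every $\lambda$ in the range thus has a grid point $\lambda'$ whose tables are within $\varepsilon$ of its own. Then $J(\lambda')\ge J_\varepsilon(\lambda)$, so Algorithm 1 succeeds.

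For (a) and (b), it remains to show $\Phi(\infty)\le C\Gamma$, since $\Gamma\ge1$. We use

$$
A\ln(1+B/A)\le\min\{B,\ 4A^{3/4}B^{1/4}\},\qquad \int_0^a\frac{B\,dp}{p(1-p)}\le\pi\sqrt{aH}.
$$

If $\sigma\ge H^{-2/3}$, splitting at $p=\sqrt\sigma$ gives

$$
\frac{\Phi(\infty)}{20}\le\pi\sigma^{1/4}\sqrt H+4\sigma^{3/8}\sqrt H\int_{\sqrt\sigma}^1p^{-5/4}(1-p)^{-7/8}dp\le C\sigma^{1/4}\sqrt H.
$$

Otherwise split at $p_1=\sigma^2H$ and $p_2=1/(\sigma H)$, which satisfy $p_1\le p_2\le1$:

$$
\frac{\Phi(\infty)}{20}\le\pi\sigma H+\sigma H\ln\frac{p_2}{p_1}+4(\sigma H)^{5/8}\int_{p_2}^1p^{-11/8}(1-p)^{-3/4}dp\le C\Gamma.
$$

For (c), we have $p>1/2$, so $A\le\sqrt{2\sigma H}$ and $B/A\le\sqrt{(1-p)/\sigma}$. The image of the range under $\Phi$ has length at most

$$
C\sqrt{\sigma H}\int_0^1\ln\big(1+\sqrt{u/\sigma}\big)\frac{du}u\le C\sqrt{\sigma H}\Big(2+\ln\frac2{\sqrt\sigma}\,\ln\frac1\sigma\Big).\qquad∎
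$$

### E. Proof of Theorem 3

Set

$$
\Lambda=\tfrac12\min\{\sigma^{1/4}\sqrt H,\sigma H\},\qquad p_-=\frac{\Lambda^2}H,\qquad p_+=\frac{\sigma H}{8\Lambda^2}.
$$

Then $\sigma/4\le p_-<p_+\le1/2$ and $p_+/p_-=2\max\{1,1/(\sigma^3H^2)\}$. For large $C_0$ we have $\Lambda\ge\frac12\sqrt{\sigma H}\ge100$. Also $\Lambda\le\Lambda(p_0)$ for all $p_0\in[p_-,p_+]$.

This interval contains at least $c\Lambda\ln(p_+/p_-)=\Omega(\Gamma)$ disjoint open *windows* of the form $((1-1/\Lambda)p_0,p_0)$.

*(a)* Take the disjoint union of the audit games of these windows. By Lemma 3, some value, and hence some table entry, changes by at least $6\cdot10^{-4}$ across each window.

*(b)* Choose at least $10^{-5}/\varepsilon$ levels $\ell$, spaced $16\varepsilon$ apart, in $[\frac12+3\cdot10^{-4},\frac12+5\cdot10^{-4}]$. For each window and level, build one instance by adding two states to the audit game:

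- At $z^-$, the agent chooses between moving to $z$ and moving to an absorbing state of reward $\ell$.
- At $z^+$, it moves with equal probabilities to $z$ or to an absorbing state of reward $\ell+8\varepsilon$.

Then attach the gate. With $w(p)=(1-p/2)V_2(z)+(p/2)V_1(z)$,

$$
\phi(p)=\gamma\Big(\frac{w(p)+\ell+8\varepsilon}2-\max\{w(p),\ell\}\Big)=\gamma\Big(4\varepsilon-\frac{|w(p)-\ell|}2\Big).
$$

By Lemma 3 and continuity, $w(p)=\ell$ somewhere in the window. At that point Lemma 4(ii) gives $J_\varepsilon\ge4/5$. By Lemma 4(i), the return is zero outside the set $\{p:|w(p)-\ell|<8\varepsilon\}$. Lemma 3 places this set inside the window. These sets are therefore disjoint for all $M=\Omega(\Gamma/\varepsilon)$ instances.

Fix the random bits of a tuner that makes at most $k$ runs. If all answers are zero, it names at most $k+1$ weights, including its output. On any instance whose set contains none of the corresponding points, it receives exactly these answers and outputs a weight of return zero. Its success probability on a uniformly random instance is thus at most $(k+1)/M$. Hence $k\ge M/2-1$.

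*(c)* Repeat the argument with $\Lambda=\frac12\sqrt{\sigma H}$ and windows in $[3/4,7/8]$, which corresponds to $\lambda\in[3,7]$. There are $\Omega(\sqrt{\sigma H})$ windows. All permitted weights exceed $1$, so Lemma 4 applies to both returns. ∎

### F. Proof of Theorem 4

Say that a pair of states $(s^+,s^-)$ *represents* a function $\psi$ at scale $h>0$ if, for every $p$, we have $V_1=V_2$ at both states and $V(s^+)-V(s^-)=h\psi(p)$.

Absorbing states $\top,\bot$ with rewards $1,0$ represent the constant $1$ at scale $1$. Let a state $e$ move to $e_j$ under task $j$. Let $e_j$ move to $\bot$ under task $j$ and to $\top$ under the other task. Then $(e,\bot)$ represents $p$ at scale $\gamma^2/2$.

Each of the following operations adds two states with task-independent transitions.

- *Linear combination $\sum_kw_k\psi_k$.* Choose $k$ with probability proportional to $|w_k|/h_k$. The new positive state moves to the member of pair $k$ with the sign of $w_k$, and the new negative state moves to the other member. The scale is $\gamma/\sum_k(|w_k|/h_k)$.
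- *Positive part $\psi_+$.* The new positive state offers a choice between $s^+$ and $s^-$. The new negative state moves to $s^-$. The scale is $\gamma h$.

We can therefore represent $u_1=8p-6$ and $u_{k+1}=\chi(u_k)$, where

$$
\chi(u)=3u-3(u-\tfrac13)_+-3(u-\tfrac23)_+.
$$

As $\lambda$ increases from $3$ to $7$, $u_1$ increases from $0$ to $1$. The map $\chi$ sends $[0,1/3]$ increasingly onto $[0,1]$, and $[2/3,1]$ decreasingly onto $[0,1]$.

*(a)* By induction, $u_{n+1}$ takes the values $0,1,0,\dots,0$ at $2^n+1$ increasing weights in $[3,7]$. Represent $u_{n+1}-1/2$ by $(z^+,z^-)$. This takes $O(n)$ states, and the scale is at least $2^{-Cn}$ uniformly over $\gamma\ge1/2$. Apply Lemma 4 with $\varepsilon=2^{-Cn}/10$ and $H=\lceil C_0\ln(1/\varepsilon)\rceil$.

*(b)* Take a 3-SAT formula on $n$ variables. Give the $k$-th variable the signal $(u_k-1/2)_+$ and its negation the signal $(1/2-u_k)_+$. Let $S_l$ be the sum of the signals in clause $l$, and represent

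$$
\psi=\tfrac1{12}-\sum_l\big(\tfrac16-S_l\big)_+.
$$

Suppose the formula is satisfiable. Taking successive preimages under $\chi$ gives a weight in $[3,7]$ at which $u_k\ge2/3$ for the true variables and $u_k\le1/3$ for the false ones. There $\psi=1/12$.

Suppose it is unsatisfiable. For any $p$, set variable $k$ to true exactly when $u_k>1/2$. Some clause is violated, and it has $S_l=0$. Thus $\psi\le-1/12$ for every $p$.

The construction has polynomial size. Its scale is at least $2^{-q}$ uniformly over $\gamma\ge1/2$, with $q$ polynomial in the formula size. Apply Lemma 4 with $\varepsilon=2^{-q}/36$ and $H=\lceil C_0\ln(1/\varepsilon)\rceil$. Each reciprocal scale is a polynomial in $1/\gamma$ whose degree and coefficient lengths are polynomial, so all probabilities have polynomial bit length. ∎

### G. Proof of Important Lemmas

#### 1) Proof of Lemma 1

Put $\theta=\gamma(1-p)$. Fix $x$ and tasks $k,j$, and let $y_j(s)=(1-\gamma)R_j(x)+\gamma V_j(s)$. Couple $s\sim P_k(\cdot\mid x)$ and $\tilde s\sim P_j(\cdot\mid x)$ so that $\Pr(s\ne\tilde s)\le\sigma$. Then

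$$
(U_k-U_j)(x)=\mathbb E[y_k(s)-y_j(\tilde s)].
$$

Let $x'=(s,\pi_k(s))$. Since $V_k(s)=Q_k(x')$ and $V_j(s)\ge Q_j(x')$,

$$
y_k(s)-y_j(s)\le1/H+\theta\,(U_k-U_j)(x'). \tag{4}
$$

Use (4) on $\{s=\tilde s\}$ and the bound $1$ elsewhere. The number $M=\max_{k,j}\|U_k-U_j\|$ then satisfies $M\le1/H+\theta M+\sigma$. Hence $|d_t|\le M\le2\sigma/p$.

For a real number $w$, put $m_j=\sum_sP_j(s\mid x)(y_j(s)-w)^2$. On $\{s\ne\tilde s\}$, the difference $y_k(s)-y_j(\tilde s)$ exceeds the right side of (4) by at most

$$
|y_k(s)-w|+|y_j(\tilde s)-w|+\theta\,|(U_k-U_j)(x')|.
$$

Apply Cauchy–Schwarz on this event and average over $j$. The law of $x'$ does not depend on $j$. With $\bar m=\frac1N\sum_jm_j$, we obtain

$$
D_k(x)\le\theta\,\mathbb ED_k(x')+\frac1H+\sqrt\sigma\Big(\sqrt{m_k}+\sqrt{\bar m}+\theta\sqrt{\mathbb E\Delta_k(x')^2}\Big).
$$

Take $x=x_t$, $k=i_{t+1}$ and $w=W_t$, and let $G_t$ be the sum of the last two terms. By the definition of $v_t$ and Proposition 1,

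$$
\mathbb E[m_{i_{t+1}}\mid\mathcal H_t]=v_t,\qquad \bar m\le\frac{v_t}p,\qquad \theta^2\Delta_{i_{t+1}}(x_{t+1})^2\le\frac{\gamma v_{t+1}}p.
$$

Since $\langle v\rangle\le1$ and $\sigma H\ge1$, it follows that $\langle G\rangle\le1+\sqrt{\sigma H}(1+2/\sqrt p)\le4A$. ∎

#### 2) Proof of Lemma 2

Define

$$
\alpha_n=\sum_t\gamma^t\mathbb E[D_{i_{t+1}}(x_t)\mathbf 1_{E_{t,n}}],\qquad \zeta_n=\sum_t\gamma^t\mathbb E[G_t\mathbf 1_{E_{t,n}}].
$$

A redrawn task is uniform and $\sum_iD_i=0$, so $\alpha_0=0$. Also $|\alpha_n|\le H(1-p)^n\to0$.

The event $E_{t+1,n+1}$ is $E_{t,n}$ followed by no redraw, and on it $D_{i_{t+2}}(x_{t+1})=d_{t+1}$. Hence $\alpha_{n+1}=(1-p)I_n$.

Since $E_{t,n}\in\mathcal H_t^+$, Lemma 1 gives $\alpha_n-\alpha_{n+1}\le\zeta_n$. Summing this one-sided inequality from either end yields

$$
-\sum_{k<n}\zeta_k\le\alpha_n\le\sum_{k\ge n}\zeta_k.
$$

Both sums are at most $\langle G\rangle\le4A$. ∎

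#### 3) Proof of Lemma 3

Let $T$ be the absorption time. Let $\tau$ be independent of the process, with $\Pr(\tau=t)=(1-\gamma)\gamma^t$ for $t\ge0$, and put $\rho=\min\{\tau,T\}$. The value of a policy is $\mathbb Ey_\rho$. Optional stopping applies below because the increments are bounded and $\mathbb E\rho\le H$.

*The case $p\ge p_0$.* Put $f_p=(1-p)\sigma F/p\le f$ and $Z_t=y_t-f_p\mathbf 1\{r_t\ne i_t\}$. Note that $\sigma F+f_p=\sigma F/p$. Before absorption, the conditional mean increment of $Z$ is at most

$$
b-\tfrac p2(\sigma F+f_p)=0\quad\text{if }a=i_t,
$$

$$
b+f_p-(1-\tfrac p2)(\sigma F+f_p)=0\quad\text{if }a\ne i_t.
$$

Thus every policy has $\mathbb Ey_\rho\le\mathbb EZ_\rho+f\le\frac12+f\le\frac12+10^{-4}$.

*The case $p\le(1-1/\Lambda)p_0$.* Always report $a=i_t$, and put $Z_t=y_t-f\mathbf 1\{r_t\ne i_t\}$. Before absorption, its increment is

$$
b-(f+F\xi)\mathbf 1\{i_{t+1}\ne i_t\}
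$$

plus a centered rounding error. The conditional mean is

$$
\mu=\frac{\sigma F}2\Big(1-\frac p{p_0}\Big)\ge\frac\kappa{2H}.
$$

The conditional variance is at most

$$
p_0f^2+p_0\sigma F^2+\frac1{m^2}\le\frac{\kappa^2\Lambda^2}{p_0H^2}+\frac{\kappa^2\Lambda^2p_0}{\sigma H^2}+\frac{\kappa^2}H\le\frac{3\kappa^2}H.
$$

Write $Z_\rho=Z_0+\mu\rho+M_\rho$. Then $\mathbb EM_\rho=0$ and $\mathbb EM_\rho^2\le3\kappa^2$, so $\Pr(|M_\rho|\ge1/10)\le0.03$. Since $H\ge\Lambda^2\ge10^4$, we also have $\Pr(\tau\ge H/4)\ge0.74$.

With probability at least $0.71$, both $|M_\rho|<1/10$ and $\tau\ge H/4$. On this event, if $\rho=\tau$ then $\mu\rho\ge\kappa/8$. If $\rho=T$, then $|Z_\rho-Z_0|\ge1/4-f$, so $\mu\rho\ge1/4-f-1/10\ge\kappa/8$. Therefore

$$
\mathbb Ey_\rho\ge\mathbb EZ_\rho\ge\tfrac12-f+0.71\,\kappa/8\ge\tfrac12+7\cdot10^{-4}.\qquad∎
$$

#### 4) Proof of Lemma 4

We take $C_0$ large enough for all the numerical bounds below.

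*The detector.* In the switching MDP, the first step governed by a specified task occurs within $2/p$ steps in expectation. Later such steps recur with mean gap $2$. A phase needs $1/\sigma$ of them on average. The expected firing time is therefore at most $4/p+4/\sigma$, from any phase and last task.

For $p\ge\sigma/4$ this is at most $20/\sigma$. Applying Markov's inequality to successive blocks shows that a corridor ends without a firing with probability at most

$$
2^{-\lfloor L/\lceil40/\sigma\rceil\rfloor}\le\varepsilon. \tag{5}
$$

*The trap.* Always guessing the last task has value at least $1/(1+4p)$. Always waiting has value at least $1-(4/p+4/\sigma)/H$. Use the first bound for $p\le1/40$ and the second otherwise. This gives $V_j(g)>0.9$ for both trap states, both tasks and every $p$.

We also have $V_j(g_1)\le V_j(g_2)\le1$. Indeed, a process started at $g_2$ can copy the actions of one started at $g_1$, using the same tasks and coins. It earns the same rewards until its detector fires, and earns $1$ afterwards. Hence $U_j(g,\text{wait})\ge\gamma V_j(g)$, and

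$$
U_j(g,\text{wait})-U_j(g,\text{guess }a)\ge\frac{8\gamma V_j(g)\mathbf 1\{j\ne a\}-1}H\ge\frac{7\cdot\mathbf 1\{j\ne a\}-1}H.
$$

The meta table gives weight $1/2$ to the task $j\ne a$. For $\lambda\ge1$, each personalized table gives it weight at least $1/4$. These tables strictly prefer waiting. In a fixed task the detector never fires, so their greedy policies earn $0$ in the trap.

*The gate.* A firing step is always governed by task 2. Thus

$$
Q_i(s_0,1)-Q_i(s_0,2)=\omega_i\,\phi(p)-\sum_j\nu_{ij}\big(V_j(g_1)-0.9\big). \tag{6}
$$

Here $\omega_i$ is the discounted probability of a firing in the corridor. The weight $\nu_{ij}$ is the discounted probability that the corridor ends without a firing and with last task $j$. We have $\sum_j\nu_{ij}>0$, because with positive probability no redraw occurs. The corresponding difference for the meta table is the average of (6) over $i$.

If $\phi(p)\le0$, then (6) is negative. Every greedy policy enters corridor $-$, and in a fixed task it reaches the trap. This proves (i).

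Under the hypotheses of (ii), (5) gives $\sum_j\nu_{ij}\le\varepsilon$ and $\omega_i\ge\gamma^{L+1}(1-\varepsilon)\ge0.8$. So (6) is at least $2.4\varepsilon-0.1\varepsilon>2\varepsilon$. Action 1 remains the unique greedy action after any perturbation of size $\varepsilon$. In either fixed task it earns $0.9\gamma^{L+1}\ge4/5$, whatever actions follow. ∎
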